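# The normalizer matters: finitely many correlations capture only the periodic waves of mean-field Boltzmann networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Caliber has been proposed as a way to derive complex brain waves from a few measured rates and correlations. We determine which network waves it can reproduce in the limit of many neurons. We consider discrete-time mean-field networks with finitely many cell types and states, whose transition probabilities are normalized exponentials of polynomial inputs. This class includes the quiescent–active–refractory model of Weistuch, Mujica-Parodi and Dill. We prove that an ergodic wave of such a network has maximum caliber for some finite list of correlations, of any orders and lags, if and only if it is periodic. For aperiodic waves, whether multi-frequency or chaotic, every finite list leaves an entropy gap proportional to the number of neurons. No genericity or hyperbolicity is assumed. The proof plays the causality of a network against the reciprocity that a variational principle imposes, using Ax's theorem on the transcendence of exponentials.

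## Introduction

Recordings from large populations of neurons yield reliable estimates of only a limited number of statistics. Maximum Entropy turns such statistics into a model [1]. Its dynamical form, Maximum Caliber (Max Cal), selects the process of greatest path entropy that matches given rates and time correlations [2–5]. It is natural to hope that the collective rhythms of the brain follow from low-order data in this way.

Weistuch, Mujica-Parodi and Dill [6] made this hope concrete. Starting from four averages, they arrived at a logistic firing rule for neurons with a refractory state. They found numerically that its mean-field equations produce multi-frequency and chaotic waves. However, their variation of the caliber holds the stationary distribution fixed, although that distribution depends on the transition probabilities being varied. This leaves the central question open. Are these waves predictions of Max Cal, either for the four averages or for some longer list of correlations?

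We answer this question for a class of networks that contains theirs. The answer has two parts. Every periodic wave is the Max Cal prediction for a suitable correlation. No aperiodic wave of any network in the class is a Max Cal prediction for any finite list of correlations.

The closest earlier work is that of Cofré and Cessac [7]. They computed the exact maximum-entropy potential of a finite spiking network and found that it generally contains many high-order terms. That does not decide the behavior of a large population, which explores only a thin set of macroscopic states. On such a set, finitely many correlations can suffice, and for periodic waves they do. Failures of static mean-field maximum-entropy models, of a different kind, are described in [8].

Our problem is also one of ergodic optimization. There, optimizers are known to be periodic for *typical* potentials in several infinite-dimensional function spaces [9–11]. Gao and Shen proved zero entropy for all nontrivial analytic potentials over an analytic expanding circle map [12]. These results do not cover a prescribed list of correlations. Ours holds for every list, in every dimension, and it excludes quasiperiodic as well as chaotic network waves.

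### The populations and their observables

A neuron moves in discrete time on a finite directed graph. Vertices $i$ are its states, and an edge $e$ is an allowed transition from $e^-$ to $e^+$. The components of the graph are the cell types, each holding a fixed positive fraction of the population. We assume that every component is strongly connected and aperiodic. In [6] there is one type, with the cycle $Q\to A\to R\to Q$ and a loop at each state.

Let the flux $F_t(e)\ge0$ be the fraction of all neurons that use $e$ between times $t$ and $t+1$. The fraction in state $i$ is
$$\pi_t(i)=\sum_{e^-=i}F_t(e)=\sum_{e^+=i}F_{t-1}(e). \tag{1}$$
A *path* is a sequence $(F_t)_{t\in\mathbb Z}$ that obeys Eq. 1 and has the prescribed type fractions. A *process* is a stationary probability law $\nu$ on paths. Steady states count as periodic paths.

A *correlation* of range $m$ is a polynomial $\varphi(F_0,\dots,F_m)$, and $\langle\varphi\rangle_\nu$ is its average. Up to normalization, the four constraints of [6] are $F(QA)$, $F(AR)$, $F(RQ)$ and $F(QA)\pi(A)$. To include multi-time statistics of single neurons, take words of a fixed length as the states.

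### Maximum Caliber for many neurons

The caliber per neuron and per time step is
$$\mathcal C(\nu)=\langle S(F_0)\rangle_\nu,\qquad S(F)=-\sum_eF(e)\log\frac{F(e)}{\pi(e^-)} . \tag{2}$$
A process $\nu$ has *maximum caliber* for a finite list $\varphi$ of correlations if $\mathcal C(\nu')\le\mathcal C(\nu)$ whenever $\langle\varphi\rangle_{\nu'}=\langle\varphi\rangle_\nu$.

This is the form that Max Cal takes when the number $N$ of neurons is large. One may maximize the entropy rate with fixed Lagrange multipliers and let $N\to\infty$. Or one may match the data within error bars $\varepsilon$, and let $N\to\infty$ and then $\varepsilon\to0$. In both cases every limit has maximum caliber (Appendix A).

#### The mean-field equations

In a *Boltzmann network*, neurons move independently given the past, with probabilities
$$p_e(z)=\frac{\exp u_e(z)}{\sum_{f^-=e^-}\exp u_f(z)},\qquad z=(\pi,y). \tag{3}$$
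The inputs $u_e$ are arbitrary real polynomials. The optional vector $y$ holds finitely many synaptic or adaptation variables. It obeys $y_{t+1}=Ly_t+L'\pi_t$, where the matrix $L$ has spectral radius less than one. Along a path, $y_t=\sum_{k\ge1}L^{k-1}L'\pi_{t-k}$.

A path is a *solution* of the network if
$$F_t(e)=\pi_t(e^-)\,p_e(z_t)\qquad\text{for all }t,e. \tag{4}$$
Eq. 4 defines an analytic map $z_{t+1}=T(z_t)$. The model of [6] has $u_{QA}=h+J\pi(A)$, with all other inputs constant. The class also contains excitatory–inhibitory circuits, delays and chains of refractory states.

Its dynamics are rich. On a complete graph, polynomial approximation shows that the maps $T$ are $C^1$-dense among smooth maps of the simplex into its interior. In particular, they can have horseshoes.

### Which waves have maximum caliber

**Theorem 1.** *Let $\nu$ have maximum caliber for a finite list of correlations. Then $\nu$-almost every path is either periodic or not a solution of any Boltzmann network on the given graph.*

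**Theorem 2.** *For every periodic path with positive fluxes, there is one correlation $\varphi$ such that the process carried by this path and its time shifts is the unique maximizer of $\mathcal C+\langle\varphi\rangle$.*

Solutions of Eq. 4 have positive fluxes, so the two theorems give a complete criterion.

**Corollary.** *An ergodic process carried by the solutions of a Boltzmann network has maximum caliber for some finite list of correlations if and only if it is periodic.*

We can also measure what the correlations miss. For a process $\nu$, define the gap
$$\gamma(\varphi)=\max\{\mathcal C(\nu'):\langle\varphi\rangle_{\nu'}=\langle\varphi\rangle_\nu\}-\mathcal C(\nu).$$
Write $\mathsf h$ for the entropy rate of a stationary $N$-neuron population.

**Theorem 3.** *Let $\mathbb P_N$ be stationary $N$-neuron versions of a Boltzmann network whose fluxes converge in law to $\nu$.*

*(a) Suppose that $\nu$ gives positive probability to aperiodic paths. Then $\gamma(\varphi)>0$ for every finite list $\varphi$. There are stationary populations $\mathbb P'_N$ with the same limiting averages of $\varphi$ and*
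$$\mathsf h(\mathbb P'_N)\ge \mathsf h(\mathbb P_N)+\gamma(\varphi)N-o(N).$$

*(b) If $\varphi$ lists all monomials of degree and range at most $D$, then $\gamma(\varphi)\le Ce^{-cD}$. The constants $C,c>0$ depend only on the network.*

The obstruction lies in the denominator of Eq. 3. Gibbs' inequality gives
$$S(F_0)\le\Psi(z_0)-\sum_eF_0(e)u_e(z_0),\qquad \Psi(z)=\sum_i\pi(i)\log\sum_{e^-=i}e^{u_e(z)}, \tag{5}$$
with equality exactly when Eq. 4 holds at $t=0$. So if the average of the right side is constrained, every process carried by solutions maximizes the caliber. For the model of [6], this amounts to adding $\langle\Psi\rangle$ as a fifth constraint. The normalizer $\Psi$ contains $\pi(Q)\log(1+e^{h+J\pi(A)})$, which is not a correlation. Thus Theorem 1 fails for general analytic observables.

The exponential form of Eq. 3 is needed as well. Take three states with all nine transitions, and let $\Theta$ be an irrational rotation about the center $c$ of the simplex. For small $\rho>0$, only one process satisfies
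$$\Big\langle(|\pi-c|^2-\rho^2)^2+\sum_e\big(F(e)-\pi(e^-)(\Theta\pi)(e^+)\big)^2\Big\rangle=0.$$
It is the rotation on a circle, which is therefore aperiodic and of maximum caliber.

The proof of Theorem 1 has three steps.

1. An aperiodic wave of maximum caliber yields an analytic family of orbits. Along this family, the transition probabilities are nearly algebraically independent of their logarithms. Polynomial identities along the family therefore survive, to first order, many artificial inputs (Appendix B).
2. Maximum caliber forces the response to these inputs to be symmetric, up to an error of bounded rank (Appendix C).
3. Causality makes the same response triangular. An operator with both properties can amplify only by a bounded factor. The orbits of the family then converge to one another, which is impossible for an aperiodic wave (Appendix D).

## Discussion

For Boltzmann networks, periodicity is the exact limit of inference from finitely many correlations. In particular, aperiodic waves of the refractory model of [6] are not Max Cal predictions, for any parameter values and any such list. That model remains a consistent causal description of a population. What it requires beyond correlations is information about the distribution of activity, which enters through $\langle\Psi\rangle$. This fits the emphasis that [6] places on amplitude distributions.

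Three limits of the results should be kept in mind. First, the evidence that the particular waves in [6] are aperiodic is numerical, and we have not proved it. Second, Theorem 1 leaves open whether correlations can give rise to deterministic chaos of a form other than Eq. 4. Third, we have no explicit lower bound on the gap. By Theorem 3(b), correlations of high order can give good approximations, although for aperiodic waves they are never exact.

## Appendix A: Maximizing caliber for large populations

**Lemma 1.** *If the fluxes of stationary populations $\mathbb P_N$ converge in law to $\nu$, then $\limsup \mathsf h(\mathbb P_N)/N\le\mathcal C(\nu)$. Every process $\nu$ is such a limit with $\mathsf h(\mathbb P_N)/N\to\mathcal C(\nu)$.*

*Proof.* The flux $F_0$ takes polynomially many values in $N$. Given $F_0$ and the configuration at time $0$, the number of possible next configurations is a product of multinomial coefficients, which is at most $e^{NS(F_0)}$. Hence $\mathsf h\le N\langle S\rangle+O(\log N)$. The first claim follows because $S$ is continuous.

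For the second, draw a path from $\nu$. Given this path, let the neurons be independent Markov chains with transition probabilities $F_t(e)/\pi_t(e^-)$, and with marginals proportional to $\pi_t$ on their own type. This population is stationary, and its fluxes converge in law to $\nu$ by the law of large numbers. Its entropy rate is at least its conditional entropy rate given the path, which is $N\mathcal C(\nu)+o(N)$. ∎

By Lemma 1, a limit of maximizers of $\mathsf h/N+\lambda\cdot\langle\varphi\rangle$ maximizes $\mathcal C+\lambda\cdot\langle\varphi\rangle$. It therefore has maximum caliber. With error bars $\varepsilon$ around attainable data, a limit of maximizers has at least the caliber of every process that matches the data exactly. Letting $\varepsilon\to0$ again gives maximum caliber.

We next turn maximum caliber into a property of individual paths. Fix a list $\varphi$ of range $m$. A *window* is a segment $w=(F_0,\dots,F_{n-1})$ of a path, with $n\ge2m+2$. Its *signature* $g(w)$ consists of its first $m+1$ fluxes, its last $m+1$ fluxes, and the sums
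$$\sum_{t=0}^{n-1-m}\varphi(F_t,\dots,F_{t+m}).$$
The number $k$ of real components of $g$ does not depend on $n$. A window is *optimal* if no window of the same length and signature has a larger value of $\sum_tS(F_t)$. The non-optimal windows form a $\sigma$-compact set, so optimality is a Borel condition.

**Lemma 2.** *If $\nu$ has maximum caliber for $\varphi$, then almost surely every window is optimal.*

*Proof.* Suppose that windows of length $n$ are non-optimal with positive probability. By measurable selection, choose an improvement with the same signature for each of them. Apply these improvements on all blocks $[an,(a+1)n)$, $a\in\mathbb Z$, and randomize the origin of time modulo $n$.

The result is a process with larger caliber. The terms of $\varphi$ that straddle two blocks are unchanged, and the other terms keep their sum in each block. So $\langle\varphi\rangle$ is unchanged, a contradiction. ∎

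## Appendix B: Deriving virtual inputs from transcendence

Fix a Boltzmann network and a list $\varphi$. Let $\Omega$ be the set of $z=(\pi,y)$ with $\pi>0$ and the prescribed type fractions. Let $\mathcal O\subset\Omega$ be the set of initial points whose forward windows $(F_0,\dots,F_{n-1})$ are all optimal. Appendices B–D prove the following.

**Proposition.** *A $T$-invariant probability measure $\mu$ on $\Omega$ with $\mu(\mathcal O)>0$ has an atom.*

Assume, for a contradiction, that $\mu$ has no atoms.

**An analytic family of orbits.** Among connected real-analytic submanifolds $Z\subset\Omega$ with $\mu(Z\cap\mathcal O)>0$, choose one of least dimension. This dimension is positive. Shrink $Z$ to a relatively compact coordinate ball, keeping $\mu(Z\cap\mathcal O)>0$.

The zero set of a nonzero analytic function on $Z$ lies in countably many analytic hypersurfaces. Indeed, at each zero, the function or one of its derivatives vanishes with nonzero gradient. By the choice of $Z$,
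$$\text{such a zero set meets }\mathcal O\text{ in a }\mu\text{-null set.} \tag{6}$$

For $j=(t,e)$ with $t\ge0$, define analytic functions on $Z$ by
$$p_j(z)=p_e(T^tz),\qquad \ell_j(z)=\log p_j(z).$$
Orbits from $Z$ are uniformly bounded, so the $p_j$ have a common positive lower bound. So do the fluxes, because each type is strongly connected and aperiodic. Below, $C$ denotes constants that are independent of $z\in Z$ and of the window length.

**Linear response.** Fix $z\in Z$. For real sequences $s=(s_{t,e})_{t\ge0}$, put
$$(\Pi s)_{t,e}=s_{t,e}-\sum_{f^-=e^-}p_{t,f}s_{t,f},\qquad (s,s')=\sum_{t,e}F_t(e)s_{t,e}s'_{t,e}.$$
Call $s$ *centered* if $\Pi s=s$. The inner product is uniformly equivalent to the usual one on the space $\mathsf L^2$ of square-summable sequences, and $\Pi$ is an orthogonal projection for it.

Let $v=\delta z_0$ be tangent to $\Omega$, and let $s=\delta p/p$ be centered. They produce the variation
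$$\begin{aligned}\delta F_t(e)&=p_{t,e}\,\delta\pi_t(e^-)+F_t(e)s_{t,e},\\ \delta\pi_{t+1}(i)&=\sum_{e^+=i}\delta F_t(e),\qquad \delta y_{t+1}=L\,\delta y_t+L'\delta\pi_t.\end{aligned} \tag{7}$$
Here $\delta\pi_t$ sums to zero on each type. For some fixed $\kappa$, any product of $\kappa$ consecutive transition matrices has uniformly positive entries within each type. It therefore contracts such vectors uniformly. Since $L$ is stable,
$$\sum_t|\delta z_t|^2\le C(|v|^2+\|s\|^2). \tag{8}$$

Define linear maps $G$ and $M$ by
$$Gs+Mv=\Pi\big(\nabla u_e(z_t)\cdot\delta z_t\big)_{t,e},$$
and extend $G$ to all sequences by $G=G\Pi$. By Eq. 8, $G$ is bounded on $\mathsf L^2$ and $M$ is bounded into $\mathsf L^2$, with a uniform bound $C_0$. The operator $G$ is *strictly causal*: $(Gs)_{t,e}$ depends only on entries at times before $t$. Hence $I-G$ has a causal inverse on the space of all sequences.

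**Virtual variations.** Consider the map
$$\Phi_n(z)=\big(z,\ (p_j(z))_{t<n},\ (\ell_j(z))_{t<n}\big).$$
Let $\mathfrak p_n$ be the ideal of real polynomials that vanish on $\Phi_n(Z)$. It is prime, because $Z$ is connected and $\Phi_n$ is analytic. Let $W_n$ be its real zero set, and let $\mathcal J_n$ be the Jacobian matrix of a finite set of generators.

On the target space, regard $F_t$ and $z_t$ as the polynomials in $(z_0,p)$ given by $F_t(e)=\pi_t(e^-)p_{t,e}$, Eq. 1 and the recursion for $y$. The identity $p_j=e^{\ell_j}$ need not hold on $W_n$.

A *virtual variation* of length $n$ at $z$ is a vector $(v,\delta p,\delta\ell)$ in the kernel of $\mathcal J_n(\Phi_n(z))$. Its *response* $s$ and its *input* $b$ are
$$s_j=\delta p_j/p_j,\qquad b_j=s_j-\delta\ell_j.$$
Truncation sends virtual variations to shorter ones. An infinite virtual variation is one whose truncations are all virtual variations. Moving $z$ along $Z$ gives one with $b=0$.

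We will use the polynomial one-form $\alpha=\sum_{t<n}\sum_e\ell_{t,e}\,dF_t(e)$ and four polynomial matrices, obtained by adding rows to $\mathcal J_n$:
$$\mathcal J_n,\qquad(\mathcal J_n;\,dp_j-p_j\,d\ell_j),\qquad(\mathcal J_n;\,dg),\qquad(\mathcal J_n;\,dg;\,\alpha). \tag{9}$$
The last two are defined for $n\ge2m+2$. Call $z$ *typical* if, for every $n$, these matrices have at $\Phi_n(z)$ their largest ranks on $\Phi_n(Z)$. Typical points are dense in $Z$. By Eq. 6, some of them lie in $\mathcal O$.

Let $B$ be the space of real sequences $b$ such that $\sum a_jb_j=0$ whenever $a$ is a finitely supported integer vector and $\sum a_j\ell_j$ is constant on $Z$. Define $B_n$ in the same way, using only times $t<n$. These spaces do not depend on $z$.

If $\sum a_j\ell_j$ is constant, then so is $\prod p_j^{a_j}$, and both relations give elements of $\mathfrak p_n$. The ideal also contains the constraints on the type fractions, the polynomials $\sum_{e^-=i}p_{t,e}-1$, and
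$$\ell_{t,e}-\ell_{t,f}-u_e(z_t)+u_f(z_t)\qquad(e^-=f^-).$$
Differentiating shows that every virtual variation has $s,b\in B_n$, with $s$ centered and $\Pi\,\delta\ell=Gs+Mv$. Therefore
$$(I-G)s=\Pi b+Mv. \tag{10}$$
In particular, the pair $(v,b)$ determines the variation.

We now show that every input in $B$ occurs. The tool is the following result.

**Ax's theorem** [13, Theorem 3]. *Let $K$ be a field of characteristic zero, and let $\mathcal D$ be a set of derivations of $K$ with common field of constants $K_0$. Suppose that $\ell_1,\dots,\ell_r\in K$ are $\mathbb Q$-linearly independent modulo $K_0$. Suppose that $p_1,\dots,p_r\in K^\times$ satisfy $Dp_i=p_iD\ell_i$ for all $D\in\mathcal D$. Then*
$$\operatorname{trdeg}_{K_0}K_0(\ell_1,\dots,\ell_r,p_1,\dots,p_r)\ge r+\operatorname{rank}(D\ell_i)_{D,i}.$$

The first step in the next proof is a form of Ax's independence of logarithmic differentials; see also [14].

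**Lemma 3.** *There is an $n_0$ with the following property at every typical $z$. Each $b\in B$ is the input of an infinite virtual variation. If $b$ vanishes at times $t<n_0$, one can take $v=0$.*

*Proof.* Let $\mathcal M$ be the field of fractions of the analytic functions on $Z$. Let $K\subset\mathcal M$ be generated over $\mathbb R$ by the components of $\Phi_n$, and let $\tau$ be its transcendence degree. The $\mathbb R$-derivations of $K$ correspond to the solutions over $K$ of $\mathcal J_n\xi=0$. They form a space of dimension $\tau$.

Consider the $K$-linear map
$$D\mapsto(Dp_j/p_j-D\ell_j)_j,$$
with kernel $\mathcal D$ of dimension $d_n$. Label a maximal subfamily of the $\ell_j$ that is $\mathbb Q$-independent modulo constants as $\ell_1,\dots,\ell_r$. Then $r=\dim B_n$, and the map has rank at most $r$.

Each coordinate derivative on $Z$ solves, over $\mathcal M$, the linear equations that define $\mathcal D$. It is thus an $\mathcal M$-linear combination of elements of $\mathcal D$. So the common constants of $\mathcal D$ are the real numbers.

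Let $\rho$ be the rank of $(D\ell_i)_{D\in\mathcal D,\,i\le r}$. By Ax's theorem, $K'=\mathbb R(\ell_i,p_i:i\le r)$ has transcendence degree at least $r+\rho$. The elements of $\mathcal D$ that kill $\ell_1,\dots,\ell_r$ form a space of dimension $d_n-\rho$, and they vanish on $K'$. Hence
$$d_n-\rho\le\operatorname{trdeg}_{K'}K\le\tau-r-\rho.$$
The rank $\tau-d_n$ therefore equals $r$.

At a typical point, the first two matrices in Eq. 9 have the same ranks as over $K$. So every element of $B_n$ is an input there. For $b\in B$, the vectors $v$ compatible with its first $n$ time steps form a nonempty affine space of dimension $d_n$.

These affine spaces decrease with $n$, and $d_n$ does not depend on $z$. Choose $n_0$ such that $d_n$ is constant for $n\ge n_0$. The affine spaces are then constant for $n\ge n_0$. If $b$ vanishes before $n_0$, they contain $0$. ∎

## Appendix C: Deriving reciprocity from Max Cal

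Fix a typical $z$. Let $B^0$ consist of the elements of $B$ that vanish before $n_0$; it has finite codimension in $B$. Let $H$ be the space of centered elements of $B^0$, and let $H_n$ be the space of their truncations to $t<n$.

**Lemma 4.** *We have $GH\subset H$ and $\Pi B^0\subset H$.*

*Proof.* Let $b\in B^0$. By Lemma 3 and Eq. 10, $s=(I-G)^{-1}\Pi b$ is the response of an infinite virtual variation. It is centered, lies in $B$ and vanishes before $n_0$. So $s\in H$.

Taking $b\in H$ gives $(I-G)^{-1}H_n\subset H_n$. Equality holds by finite dimension, so $GH_n\subset H_n$ for every $n$. Each condition defining $H$ involves finitely many coordinates, so $GH\subset H$. Finally, for any $b\in B^0$ we have $\Pi b=(I-G)s\in H$. ∎

Write $G_n$ for the operator that $G$ induces on $H_n$. It is nilpotent, by strict causality.

**Lemma 5 (reciprocity).** *For $n\ge2m+2$, the operator $G_n-G_n^*$ has rank at most $2k$.*

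*Proof.* A minor of a matrix in Eq. 9 that vanishes on $\Phi_n(Z)$ belongs to $\mathfrak p_n$, and so vanishes on $W_n$. The ranks are therefore constant on $W_n$ near the image of any typical point $z$.

Such an image is a nonsingular point of $W_n$. Near it, $W_n$ is an analytic manifold with tangent space $\ker\mathcal J_n$ [15]. By the constant rank theorem, the level set $Y\subset W_n$ of $g$ through $\Phi_n(z)$ is locally a manifold with tangent space $\ker(\mathcal J_n;dg)$.

Nearby points of $Y$ define windows with one common signature. Their entropy is $-\sum F_t(e)\log p_{t,e}$. Since the probabilities out of each state sum to one, its differential is
$$-\sum_{t,e}\log p_{t,e}\,dF_t(e).$$
At $\Phi_n(z)$ this equals $-\alpha$.

First choose a typical $z$ in $\mathcal O$. Optimality shows that $\alpha$ vanishes on the tangent space of $Y$ at $\Phi_n(z)$. The last two matrices in Eq. 9 thus have equal largest ranks. It follows that, for *every* typical $z$, the restriction of $\alpha$ to $Y$ vanishes near $\Phi_n(z)$. So does the restriction of $d\alpha$. Any two virtual variations in $\ker dg$ therefore satisfy
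$$\sum_{t,e}\delta\ell_{t,e}\,\delta'F_t(e)=\sum_{t,e}\delta'\ell_{t,e}\,\delta F_t(e). \tag{11}$$

Now take variations with $v=0$ and $b\in H_n$. Their responses $s$ range over all of $H_n$. The sequence $\delta\ell=s-b$ is centered, so it equals $Gs$. In Eq. 7, the term $p_{t,e}\delta\pi_t(e^-)$ pairs to zero with any centered sequence. Eq. 11 thus reads
$$(G_ns,s')=(s,G_ns').$$
This holds on the subspace where $dg=0$, which has codimension at most $k$. A bilinear form whose restriction to such a subspace vanishes has rank at most $2k$. ∎

## Appendix D: Stability analysis

The next lemma adapts classical estimates for Volterra operators [16].

**Lemma 6.** *We have $\|(I-G_n)^{-1}\|\le C$, uniformly in $n\ge2m+2$ and in typical $z$.*

*Proof.* Nilpotence gives $\operatorname{tr}G_n^2=0$. By Lemma 5, the Hilbert–Schmidt norms satisfy
$$2\|G_n\|_{\rm HS}^2=\|G_n-G_n^*\|_{\rm HS}^2\le2k(2C_0)^2.$$

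Choose an orthonormal basis in which $G_n$ is strictly lower triangular, and let $a_i$ be the squared norm of row $i$. Cauchy–Schwarz gives $|(G_nx)_i|^2\le a_i\sum_{i'<i}|x_{i'}|^2$. Iterating,
$$\|G_n^{\,q}\|^2\le\sum_{i_1<\dots<i_q}a_{i_1}\cdots a_{i_q}\le\frac{(4kC_0^2)^q}{q!}.$$
Now sum the series $\sum_qG_n^{\,q}$. ∎

Lemma 6 controls responses in $H$. We must connect it to actual perturbations of the orbit. For $v$ tangent to $Z$ at $z$, let $s^v_j=d\ell_j(v)$. This is the response of a variation with input zero. So $s^v\in B$ is centered, and
$$(I-G)s^v=Mv. \tag{12}$$

**Lemma 7.** *At a typical point, $s^v\in B^0+\mathsf L^2$.*

*Proof.* Put $U=B^0+\mathsf L^2$. By Lemma 4 and the boundedness of $G$, we have $GU\subset U$. Let $V$ be the image, modulo $U$, of the centered elements of $B$. It is finite-dimensional.

On the space of infinite virtual variations with centered input, consider the two linear maps to $V$ given by the classes $[s]$ and $[b]$. The second is onto, by Lemma 3. If $s\in U$, then $b=(I-G)s-Mv\in U$. So the kernel of the first map is contained in the kernel of the second.

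The first kernel has codimension at most $\dim V$, and the second has codimension exactly $\dim V$. They are therefore equal. Since the variation along $Z$ has $b=0$, its response lies in $U$. ∎

**Proof of the Proposition.** Let $z$ be typical. By Lemma 7, $s^v=s'+s''$ with $s'\in B^0$ and $s''\in B\cap\mathsf L^2$.

The restriction of $B\cap\mathsf L^2$ to times $t<n_0$ has finite-dimensional image. Fix a linear right inverse on that image; this choice does not involve $z$. Take $s''$ to be its value on the initial segment of $s^v$. Then $\|s''\|\le C|v|$.

Since $s^v$ is centered, $s^v=\Pi s'+\Pi s''$. By Lemma 4, $\Pi s'\in H$. By Eq. 12,
$$(I-G)\Pi s'=Mv-(I-G)\Pi s'',$$
and the right side has norm at most $C|v|$. Truncate to $t<n$, apply Lemma 6 and let $n\to\infty$. This gives $\|s^v\|\le C|v|$. By Eq. 8,
$$\sum_{t\ge0}|DT^t(z)v|^2\le C|v|^2 .$$

Each partial sum is continuous, and typical points are dense. So the bound holds for all vectors tangent to $Z$. Integrating along segments in the coordinate ball gives
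$$\sum_{t\ge0}|T^tz-T^tz'|^2<\infty\qquad\text{for all }z,z'\in Z.$$
Thus any two orbits from $Z$ converge to each other. By the invariance of $\mu\otimes\mu$ under $T\times T$,
$$(\mu\otimes\mu)\{|z-z'|\le\varepsilon\}\ge\mu(Z)^2>0\qquad\text{for every }\varepsilon>0.$$
The diagonal therefore has positive measure. So $\mu$ has an atom, contrary to our assumption. ∎

**Proof of Theorem 1.** By Lemma 2 and the ergodic decomposition, $\nu$-almost every path $F$ has the following three properties.

- Its empirical measures converge to an ergodic process $\nu_F$.
- It lies in the support of $\nu_F$.
- All windows of $\nu_F$-almost every path are optimal.

Suppose that such a path solves some Boltzmann network. The solutions of that network form a closed, shift-invariant set, so they carry $\nu_F$. Every solution has $\pi_t>0$. The law $\mu$ of $z_0$ under $\nu_F$ is thus an ergodic $T$-invariant measure on $\Omega$ with $\mu(\mathcal O)=1$.

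By the Proposition, $\mu$ has an atom. By recurrence the atom is a periodic point, and by ergodicity its orbit carries $\mu$. Hence the support of $\nu_F$ consists of the shifts of one periodic path, and $F$ is one of them. ∎

## Appendix E: Periodic waves and the size of the gap

**Proof of Theorem 2.** Let $F^*$ have least period $q$. The $q$ segments $w_a=(F^*_a,\dots,F^*_{a+q})$, $0\le a<q$, are distinct. Regard $S(F_0)$ as a function of $w=(F_0,\dots,F_q)$. It is continuous, and it is smooth near each $w_a$.

Choose a polynomial $\chi$ with the same value and gradient as $S$ at every $w_a$, and put $\Delta(w)=\prod_a|w-w_a|^2$. By Taylor's theorem and compactness, $|S-\chi|\le C\Delta$ on all path segments. Set
$$\varphi=-\chi-(C+1)\Delta.$$
Then $S+\varphi\le-\Delta$, and $S+\varphi=0$ at each $w_a$.

So $\mathcal C+\langle\varphi\rangle\le0$, with equality exactly when almost every segment is one of the $w_a$. In that case $F_{t+q}=F_t$ for all $t$, and the path is a shift of $F^*$. ∎

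**Proof of Theorem 3.** Under $\mathbb P_N$, the two sides of Eq. 4 differ by $O(N^{-1/2})$ in root mean square. So $\nu$ is carried by solutions. Conditional independence of the neurons gives
$$\frac{\mathsf h(\mathbb P_N)}N=\Big\langle-\sum_e\pi(e^-)\,p_e(z)\log p_e(z)\Big\rangle\longrightarrow\mathcal C(\nu).$$

(a) The maximum in the definition of $\gamma$ is attained, by compactness. If $\gamma(\varphi)=0$, then $\nu$ has maximum caliber, which contradicts Theorem 1. Applying Lemma 1 to a maximizer gives $\mathbb P'_N$.

(b) The right side of Eq. 5 is $\Lambda=-\sum_eF_0(e)\log p_e(z_0)$. Truncating the series for $y_0$ after $D$ terms changes it by at most $Ce^{-cD}$.

Each $\log p_e$ is analytic near a compact box that contains all the original and truncated values of $z_0$. Its Chebyshev expansion gives a polynomial of degree less than $D$ with error at most $Ce^{-cD}$. So $\Lambda$ is uniformly within $Ce^{-cD}$ of a time-shifted correlation of degree and range at most $D$.

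If $\nu'$ matches $\nu$ on all such correlations, then Eq. 5 gives
$$\mathcal C(\nu')\le\langle\Lambda\rangle_{\nu'}\le\langle\Lambda\rangle_\nu+2Ce^{-cD}=\mathcal C(\nu)+2Ce^{-cD}.\qquad∎$$
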